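# Type Depth versus Time in Subtraction-Free Reverse-Mode Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reverse-mode algorithm of Pearlmutter and Siskind, as formulated on string diagrams by Alvarez-Picallo, Ghica, Sprunger and Zanasi, the sensitivity of a closure is a bundle with one wire per captured value. Its type is therefore not determined by the type of the closure. We find the price of removing this dependence, for simply typed call-by-value programs that use only addition, multiplication, the constants 0 and 1, and a black-box primitive with its derivatives. Our test case is the loss of an $n$-layer network on $m$ data points, which takes $O(mn)$ operations. If the code holding the network and the code holding the data communicate through a fixed type of arrow depth $r\ge2$, then for large $n$ the gradient takes $\Omega(mn^{1+1/(r-1)})$ operations once $m$ exceeds a polynomial in $n$. A suitable type of each depth attains this bound. If one term must handle Church-encoded lists of all lengths, the optimal cost for large $m$ and $n$ is $\Theta(mn^2)$, which is that of forward mode.

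**Keywords:** automatic differentiation, closures, simple types, checkpointing, lower bounds

## 1 Introduction

This paper relates three subjects: ***sensitivities of closures***, ***checkpointing***, and ***finite models*** of the simply typed lambda calculus.

Reverse-mode automatic differentiation (AD) computes a gradient within a constant factor of the cost of the function [2]. Pearlmutter and Siskind [15] extended it to higher-order programs, and Alvarez-Picallo, Ghica, Sprunger and Zanasi [1] proved a simply typed, diagrammatic version of their algorithm sound. In that version, a closure of type $\mathsf R\to\mathsf R$ that captures $n$ numbers has a sensitivity of type $\mathsf R^n$. A diagram that merely *calls* a closure thus has no single simply typed adjoint: the type of the adjoint depends on the closure supplied. Can the bundle be replaced by one fixed simple type, perhaps of very high order, and at what cost in time?

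We answer this for call-by-value programs built from $0,1,+,\cdot$ and a black-box operation $h$ with its partial derivatives. There is no subtraction, division or test on reals. The algorithm of [1] stays within this language when its input does, because it only emits the given primitives, their pullbacks, zero and addition. Cost is the number of primitive operations executed. The function to be differentiated is the loss of an $n$-layer network on $m$ data points, and the *overhead* of a gradient program is its cost divided by $mn$.

Our main result is an ***exact trade-off between type depth and time*** (Theorem 4.2). Let the network and the data belong to two modules that communicate through a fixed type in which arrows are nested $r\ge2$ deep. The modules may be arbitrary terms depending on $m$ and $n$. For large $n$, and $m$ above a polynomial in $n$, the overhead is $\Omega(n^{1/(r-1)})$. Checkpointing attains this with a suitable type of depth $r$, so each extra level of depth is worth exactly one checkpoint. A weaker polynomial lower bound holds as soon as $m$ exceeds a constant.

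Our second result is that ***the cheap gradient principle fails*** in this language (Theorem 4.4). When weights and data are Church-encoded lists, one term computes the loss in $O(mn)$ operations. Every single term that computes its gradient has overhead $\Omega(n)$ for large $m$ and $n$, whatever types it uses.

Both proofs run a gradient program in a finite nondeterministic model. There, each level at which intermediate results are shared acts as an existential quantifier, and exponentiates the number of data sets that the program can tell apart. Each level of type depth exponentiates the number of values that can cross the interface. Comparing the heights of the two towers limits the sharing, and hence forces recomputation.

## 2 Programs, circuits and interfaces

### 2.1 Terms and their circuits

We write terms rather than the hierarchical string diagrams of [1]. Types are given by $\tau::=\mathsf R\mid\mathsf{unit}\mid\tau\times\tau\mid\tau\to\tau$, and their *depth* by

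$$d(\mathsf R)=d(\mathsf{unit})=0,\qquad d(\tau\times\tau')=\max(d(\tau),d(\tau')),\qquad d(\tau\to\tau')=1+\max(d(\tau),d(\tau')).$$

Terms are simply typed lambda terms with pairs and $\mathsf{let}$. The primitives are constants $0,1:\mathsf R$, binary operations $+,\cdot,h,h_1,h_2$ on $\mathsf R$, and an operation $\mathsf{out}$ from $\mathsf R$ to $\mathsf{unit}$ that emits a result. We read $h$ as an unknown smooth function and $h_1,h_2$ as its partial derivatives.

A term whose free variables have type $\mathsf R$ is evaluated by value, with those variables treated as values. When evaluation reaches a primitive, it records a *gate* and continues with a fresh variable, or with $()$ in the case of $\mathsf{out}$. This terminates by the usual reducibility argument. The result is a straight-line program, the *circuit* of the term, whose variables we call *wires*. The *cost* of the term is its number of gates. Beta steps and copying are free, which only strengthens a lower bound.

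### 2.2 Differentiating across an interface

Given data $a_1,\dots,a_m$ and weights $x_1,\dots,x_n$, consider the two modules

$$\mathsf{net}=\lambda z.\,h(\cdots h(h(z,x_1),x_2)\cdots,x_n),\qquad \mathsf{loss}=\lambda f.\,f\,a_1+\cdots+f\,a_m .$$

The term $\mathsf{loss}\ \mathsf{net}$ has cost $mn+m-1$ and computes $\mathcal L=\sum_k z_{k,n}$, where $z_{k,0}=a_k$ and $z_{k,i}=h(z_{k,i-1},x_i)$. We call the indices $k\le m$ *rows* and the indices $i,j\le n$ *columns*. Put $p_{k,i}=h_1(z_{k,i-1},x_i)$ and $q_{k,i}=h_2(z_{k,i-1},x_i)$. By the chain rule, $\partial\mathcal L/\partial x_j$ equals

$$g_j=\sum_{k=1}^m q_{k,j}\prod_{i>j}p_{k,i}.$$

**Definition 2.1.** A *gradient program* is a term $\vec a,\vec x:\mathsf R\vdash P:\mathsf{unit}$ whose circuit has exactly $n$ $\mathsf{out}$ gates. These must admit a numbering such that the $j$th receives $\partial\mathcal L/\partial x_j$, for every smooth $h$ and all real inputs. The program is *split along* a type $\sigma$ if it has the form $\mathsf{let}\ e=E\ \mathsf{in}\ G$, where

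$$\vec a:\mathsf R\vdash E:\sigma\qquad\text{and}\qquad \vec x:\mathsf R,\ e:\sigma\vdash G:\mathsf{unit}.$$

In a diagram, this says that one wire of type $\sigma$ separates the data from the weights. The sizes and internal types of $E$ and $G$ are unrestricted.

**Example 2.2.** Suppose an AD transformation represents the closure by a type $\tau'$ and its sensitivity by a type $\bar\tau$. Applied to the two modules separately, it produces

$$\mathsf{net}':\tau'\times(\bar\tau\to\mathsf R^n),\qquad \mathsf{loss}':\tau'\to\mathsf R\times(\mathsf R\to\bar\tau),$$

with free variables $\vec x$ and $\vec a$ respectively. Let $E=\lambda f.\,\pi_2(\mathsf{loss}'f)\,1$. Let $G$ bind $(f,b)=\mathsf{net}'$ and emit the components of $b(e\,f)$. This is a gradient program split along $\tau'\to\bar\tau$.

Up to the order of wires, the algorithm of [1] has $\tau'=\mathsf R\to\mathsf R\times(\mathsf R\to\mathsf R\times\bar\tau)$ and $\bar\tau=\mathsf R^n$. Its cost is $O(mn)$, but its interface grows with $n$.

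### 2.3 Relational models

A *model* is a finite set $Q$ of *labels*, with $|Q|\ge2$, together with a relation for each primitive. A constant denotes a subset of $Q$, a binary operation denotes a map $Q^2\to\mathcal P(Q)$, and $\mathsf{out}$ denotes a set of accepted labels. A *labelling* of a circuit gives each wire a label so that every gate satisfies its relation.

We extend a model to all terms by Moggi's call-by-value semantics for the powerset monad [13]. Thus $[\![\mathsf R]\!]=Q$, products are cartesian, and

$$[\![\tau\to\tau']\!]=\mathcal P([\![\tau']\!])^{[\![\tau]\!]}.$$

A term $\Gamma\vdash t:\tau$ denotes a map $[\![\Gamma]\!]\to\mathcal P([\![\tau]\!])$. Write $\exp_0(t)=t$ and $\exp_{r+1}(t)=2^{\exp_r(t)}$.

**Lemma 2.3.**

1. Let $P:\mathsf{unit}$ have free variables of type $\mathsf R$, and let $\gamma$ label them. Then $[\![P]\!](\gamma)\ne\emptyset$ if and only if $\gamma$ extends to a labelling of the circuit of $P$.
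2. For each type $\sigma$ there is $c_\sigma\ge1$ such that $|[\![\sigma]\!]|\le\exp_{d(\sigma)}(|Q|^{c_\sigma})$ in every model.

*Proof.* (1) Evaluation uses beta reduction on values, projection from pairs of values, and the extraction of a primitive call from an evaluation context into a $\mathsf{let}$. These equations hold in every monadic semantics. So $P$ has the same denotation as its circuit, for which the claim is the definition of the monadic $\mathsf{let}$.

(2) Induct on $\sigma$. Use $|[\![\tau\to\tau']\!]|=2^{|[\![\tau]\!]|\,|[\![\tau']\!]|}$ and the inequality $\exp_r(t)^2\le\exp_r(t^2)$, valid for $t\ge2$. ∎

## 3 Sharing in gradient circuits

### 3.1 Recomputation trees

We first describe the shape of the circuit of any gradient program. Define *atoms* inductively: they are the inputs, and the formal expressions $h(s,t)$, $h_1(s,t)$, $h_2(s,t)$, where $s,t$ are polynomials in atoms with coefficients in $\mathbb N$. Each wire has a *formal value*, which is such a polynomial. We regard $z_{k,i}$, $p_{k,i}$ and $q_{k,i}$ as atoms.

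**Lemma 3.1.** The $j$th output of a gradient program has formal value $g_j$.

*Proof.* Suppose its formal value is $s\ne g_j$. Take a finite set of atoms that contains the inputs and the atoms of $s$ and $g_j$, and is closed under subexpressions. Assign algebraically independent reals to its members. Distinct polynomials in these atoms then receive distinct values. In particular, distinct argument pairs of atoms go to distinct points of $\mathbb R^2$.

By Hermite interpolation, some polynomial $h$ has the assigned values and partial derivatives at those points. For this $h$, induction shows that every atom in the set evaluates to its assigned number. Hence $s$ and $g_j$ evaluate differently, contradicting correctness. ∎

Nothing cancels in a polynomial over $\mathbb N$. We draw two consequences.

*Sources.* Suppose a sum or product gate has an atom as its value. Then one argument has the same value, and the other has value $0$ or $1$ respectively. Tracing back, every wire whose value is an atom leads to an input or black-box gate with that value, called its *source*.

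The *recomputation tree* $T_k$ has the input $a_k$ as its root. Its nodes at depth $i$ are the $h$-gates with value $z_{k,i}$. The parent of such a gate is the source of its first argument, and the source of its second argument is $x_i$. Write $|T_k|$ for the number of gates in $T_k$. The trees are disjoint, so the cost is at least $\sum_k|T_k|$.

*Column sums.* A *$p$-monomial* is a possibly empty product of $h_1$-atoms with coefficient one. A *$j$-sum* is a wire with value $\sum_{k\in S}q_{k,j}P_k$, where $S$ is a nonempty set of rows and each $P_k$ is a $p$-monomial. A $j$-sum arises in one of four ways:

1. as an $h_2$-gate with value $q_{k,j}$;
2. as the sum of a $j$-sum and a wire of value $0$;
3. as the sum of two $j$-sums over disjoint sets of rows;
4. as the product of a $j$-sum and a wire whose value is a $p$-monomial.

Only products need comment. Every monomial of the product has degree one in the $h_2$-atoms, so one factor is free of them. If that factor had two terms, counted with multiplicity, some $q_{k,j}$ would occur in two terms of the product. It is therefore a $p$-monomial, and the other factor is a $j$-sum.

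Unfold output $j$ by these cases, visiting left summands first. This lists one $h_2$-gate for each row, and so defines a linear order $<_j$ on the rows. Let $v_k(j)$ be the source of the first argument of the gate listed for row $k$. It is a node of $T_k$ at depth $j-1$. For $i<j$, let $v_k(j,i)$ be its ancestor at depth $i$. The equation $v_k(j,i)=v_k(j',i)$ says that outputs $j$ and $j'$ share one computation of $z_{k,i}$.

### 3.2 Running automata on a circuit

We observe sharing by letting $h$ behave nondeterministically.

**Definition 3.2.** A *test* consists of a finite set $Z$ of *states*, a finite monoid $\mathbb M$, a map $\eta:Z\to\mathbb M$, and a finite set $I$ of *instructions*. Each instruction $\iota$ has a relation $\rho_\iota\subseteq Z\times Z$, under which every state has a successor, and an accepting set $F_\iota\subseteq\mathbb M$.

Fix a gradient program, initial states $\vec\zeta\in Z^m$ and instructions $\vec\iota\in I^n$. A *run* gives a state to every node of every $T_k$. The root of $T_k$ gets $\zeta_k$, and a node at depth $i$ gets a $\rho_{\iota_i}$-successor of the state of its parent. Column $j$ *reads* the states of the nodes $v_k(j)$, in the order $<_j$. The run is *accepting* if, for every $j$, the product of the $\eta$-images of the states read lies in $F_{\iota_j}$.

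Unless stated otherwise, an instruction has $\rho_\iota$ the identity and $F_\iota=\mathbb M$. The instruction with both defaults is $\mathsf{skip}$.

**Lemma 3.3.** For every test there is a model $Q\supseteq Z\sqcup I$, with $|Q|=|Z|+|I|+|I||\mathbb M|+3$, having the following property. For every gradient program $P$, the set $[\![P]\!](\vec\zeta,\vec\iota)$ is nonempty if and only if $(\vec\zeta,\vec\iota)$ has an accepting run.

*Proof.* Let $Q=Z\sqcup I\sqcup(I\times\mathbb M)\sqcup\{\mathbf 0,\mathbf 1,\bot\}$, and interpret the primitives as follows.

- The constants denote $\mathbf 0$ and $\mathbf 1$.
- $h(\zeta,\iota)$ is any $\rho_\iota$-successor of $\zeta$.
- $h_1$ always returns $\mathbf 1$, and $h_2(\zeta,\iota)=(\iota,\eta(\zeta))$.
- $\mathbf 0$ is neutral for $+$, and $(\iota,\mu)+(\iota,\nu)=(\iota,\mu\nu)$.
- $\mathbf 0$ is absorbing and $\mathbf 1$ is neutral for multiplication.
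- In all other cases the result is $\bot$.
- $\mathsf{out}$ accepts exactly the pairs $(\iota,\mu)$ with $\mu\in F_\iota$.

Consider any assignment of labels that extends $(\vec\zeta,\vec\iota)$ and satisfies all gates except possibly the $\mathsf{out}$ gates. By induction along the circuit, wires of formal value $0$ have label $\mathbf 0$, and wires whose value is a $p$-monomial have label $\mathbf 1$. Hence a wire whose value is an atom has the label of its source. The labels of the tree nodes therefore form a run. By the four cases above, output $j$ has label $(\iota_j,\mu)$, where $\mu$ is the product of the $\eta$-images of the states read by column $j$. So the assignment is a labelling exactly when its run is accepting.

Every run arises in this way. Label the gates in order, following the run on tree nodes and making any permitted choice elsewhere; each relation other than $\mathsf{out}$ permits at least one. Lemma 2.3(1) concludes the proof. ∎

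### 3.3 Nests

The next definition describes the sharing found in multi-level checkpointing.

**Definition 3.4.** Fix a branching number $B$. A *$0$-nest* is a single column, called its *output*. An *$(\ell+1)$-nest* is a sequence

$$i_1<N_1<i_2<N_2<\cdots<i_B<N_B,$$

where each $N_b$ is an $\ell$-nest, $i_b$ is a column called the *pivot* of $N_b$, and the inequalities compare all the columns involved. The $N_b$ are its *children*, and its outputs are those of its children. Row $k$ *respects* a nest if, for every proper sub-nest $N$ with pivot $i$, the node $v_k(j,i)$ is the same for all outputs $j$ of $N$.

Every row respects every $1$-nest. The central lemma says that an interface of depth $r$ cannot support $r$-nests.

**Lemma 3.5.** Let $r\ge2$ and $d(\sigma)\le r$. There are $B,D,K$, depending only on $\sigma$ and $r$, with the following property. In every gradient program split along $\sigma$, an $r$-nest with branching $B$ whose columns are multiples of $D$ is respected by fewer than $K$ rows.

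*Proof.* We construct a test under which such a nest would decide equality of hereditarily finite sets.

*The sets.* Let $s\ge3$ be a parameter and let $H_0$ have $2s$ elements, called *letters*. Let $H_{\ell+1}$ consist of the subsets of $H_\ell$ of size $|H_\ell|/2$. For $t\ge3$, the number $\binom{2t}{t}$ is even and at least $2\cdot2^t$. So these sizes are integers and

$$|H_{r+1}|\ge\exp_{r+1}(s).$$

Between members of the same $H_{\ell+1}$, inclusion implies equality.

An *entry* of $U\in H_{r+1}$ is a chain $U\ni U_r\ni\cdots\ni U_1\ni U_0$, and its letter is $U_0$. The number $K_0$ of entries does not depend on $U$. Order each $H_\ell$ and list the entries lexicographically.

For $1\le\ell\le r$, the entries with a given prefix $(U_r,\dots,U_\ell)$ form an interval. We call it an *$\ell$-block* and say that it *represents* $U_\ell$. Give each entry a marker $\beta$, the largest $\ell$ for which it begins an $\ell$-block, or $0$ if there is none. The $\ell$-blocks begin exactly at the entries with $\beta\ge\ell$.

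*The test.* There is an idle state $*$, which every instruction fixes and which $\eta$ sends to the unit of the monoid. Every other state consists of a letter, a marker $\beta\in\{0,\dots,r\}$, bits $\gamma_1,\dots,\gamma_r$, and a flag $\phi$.

Let $\Lambda$ be the set of words over tuples $(\beta,\gamma_1,\dots,\gamma_r,\phi)$ such that:

- for each $\ell$, the positions with $\gamma_\ell=1$ form exactly one $\ell$-block, as delimited by the markers;
- $\gamma_\ell=1$ implies $\gamma_{\ell+1}=1$, for $\ell<r$;
- $\gamma_1=1$ implies $\phi=1$.

This language is regular and does not depend on $s$. Choose a morphism to a finite monoid $\mathbb M$ that recognises both $\Lambda$ and its reversal. On a non-idle state, $\eta$ forgets the letter and applies this morphism. Besides $\mathsf{skip}$, the instructions are:

- $\mathsf{guess}_\ell$, which sets $\gamma_\ell$ nondeterministically, and also clears $\phi$ when $\ell=1$;
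- $\mathsf{mark}_t$, for $t\in H_0$, which sets $\phi$ to $1$ if the letter is $t$;
- $\mathsf{check}^+$ and $\mathsf{check}^-$, whose accepting sets recognise $\Lambda$ and its reversal.

The model of Lemma 3.3 has $|Q|=O(s)$, with a constant depending only on $r$. Fix $s$ so large that $2^s>|Q|^{c_\sigma}$. By Lemma 2.3(2),

$$|[\![\sigma]\!]|<\exp_r(2^s)\le|H_{r+1}|.\tag{1}$$

Set $B=|H_r|$, $D=s+1$ and $K=K_0^{\,2^{B^r}}$.

*The inputs.* Suppose that $K$ rows respect an $r$-nest as in the statement. It has $B^r$ outputs. Any $t^2$ distinct numbers in a sequence contain a monotone subsequence of length $t$ [4]. Applying this once per output, we find $K_0$ of the rows on which each order $<_j$, for $j$ an output of the nest, is the usual order or its reverse. Call these rows *active*.

For $U\in H_{r+1}$, define $\vec\zeta^{\,U}$ as follows. The active rows, in increasing order, receive the letters and markers of the entries of $U$, with all bits and flags zero. The other rows receive $*$. We identify active rows with entries.

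For $V\in H_{r+1}$, assign $V$ to the whole nest. Recursively, distribute the elements of the set assigned to a nest among its children, giving one to each child and using every element at least once. An $(\ell-1)$-nest is thus assigned a member of $H_\ell$. Define $\vec\iota^{\,V}$ as follows.

- The pivot of each proper sub-nest that is an $(\ell-1)$-nest carries $\mathsf{guess}_\ell$.
- If a $0$-nest has pivot $i$ and is assigned $V_1$, then columns $i+1,\dots,i+s$ carry the instructions $\mathsf{mark}_t$ for $t\in V_1$. There is room because $D=s+1$.
- Each output $j$ carries $\mathsf{check}^+$ or $\mathsf{check}^-$, according to the direction of $<_j$ on the active rows.
- All other columns carry $\mathsf{skip}$.

In any run, an output assigned $V_1$ reads $\phi=1$ exactly in the active rows whose letter belongs to $V_1$.

*Claim: $(\vec\zeta^{\,U},\vec\iota^{\,V})$ has an accepting run if and only if $U=V$.*

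Suppose $U=V$. A proper sub-nest $N$ that is an $(\ell-1)$-nest determines, with its ancestors, a chain $V\ni V_r\ni\cdots\ni V_\ell$, and hence an $\ell$-block. At the pivot of $N$, set $\gamma_\ell=1$ in the nodes of the rows of that block, and $\gamma_\ell=0$ in the other active rows. For any output, the last preceding $\mathsf{guess}_\ell$ is at the pivot of the $(\ell-1)$-nest containing it. The output therefore reads nested blocks. The innermost represents the set assigned to the output, so all its flags are set. The run is accepting.

Conversely, take an accepting run. Let the proper sub-nest $N$ be an $(\ell-1)$-nest with pivot $i$. No $\mathsf{guess}_\ell$ lies strictly between $i$ and an output of $N$. Since the active rows respect the nest, *all outputs of $N$ read the same bit $\gamma_\ell$ in each active row*. Let $X_N$ be the set of active rows where this bit is $1$. By acceptance, $X_N$ is an $\ell$-block, and $X_{N'}\subseteq X_N$ for every child $N'$ of $N$.

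We show by induction on $\ell$ that $X_N$ represents the set assigned to $N$. For $\ell=1$, every letter of $X_N$ is flagged. The represented set is therefore included in the assigned set, and so equals it. For $\ell>1$, each element of the assigned set is assigned to some child $N'$. It is represented by the sub-block $X_{N'}$ of $X_N$, so it belongs to the set that $X_N$ represents. Inclusion again gives equality. The same reasoning applied to the children of the whole nest gives $V\subseteq U$, and hence $U=V$. This proves the claim.

*Counting.* The program is $\mathsf{let}\ e=E\ \mathsf{in}\ G$. By the claim and Lemma 3.3, for each $U$ there is

$$e_U\in[\![E]\!](\vec\zeta^{\,U})\quad\text{with}\quad[\![G]\!](\vec\iota^{\,U},e_U)\ne\emptyset .$$

If $e_U=e_V$, then $(\vec\zeta^{\,U},\vec\iota^{\,V})$ has an accepting run, so $U=V$. Thus $U\mapsto e_U$ injects $H_{r+1}$ into $[\![\sigma]\!]$, contradicting (1). ∎

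On the other hand, rows with little recomputation always respect some nest.

**Lemma 3.6.** Fix $r\ge2$ and $B,D,t\ge1$. There is $c>0$ such that the following holds for all sufficiently large $n$. In any gradient program, any $t$ rows that satisfy

$$|T_k|\le c\,n^{1+1/(t(r-1))}$$

respect a common $r$-nest with branching $B$ whose columns are multiples of $D$.

*Proof.* Put $C=c\,n^{1/(t(r-1))}$ and $W=\lfloor4DtC\rfloor$. Take $n$ so large that $C\ge1$ and $n\ge D$. Call column $i$ *thin* if each of the $t$ trees has at most $W$ nodes at depth $i$. Each tree has at most $Cn$ gates, so at most $n/(4D)$ columns are not thin. There are at least $n/(2D)$ multiples of $D$ among the columns, so at least $n/(4D)$ of them are thin.

Define $s_1=2B$ and $s_{\ell+1}=B(1+W^ts_\ell)$. We claim that any $s_\ell$ thin columns contain an $\ell$-nest respected by all $t$ rows. This is immediate for $\ell=1$.

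Given $s_{\ell+1}$ thin columns, cut them into $B$ consecutive groups of equal size. In each group take the first column $i$ as pivot, and classify the other columns $j$ by the tuple $(v_k(j,i))_k$. Since $i$ is thin, there are at most $W^t$ classes. One class therefore has at least $s_\ell$ members, and contains an $\ell$-nest by induction. These $B$ pivots and nests form the required $(\ell+1)$-nest.

Finally,

$$s_r\le(2B)^rW^{t(r-1)}\le(2B)^r(4Dtc)^{t(r-1)}\,n,$$

which is at most $n/(4D)$ for small enough $c$. ∎

## 4 The cost of a fixed interface

### 4.1 Checkpointing by partial application

We start with the upper bound. The schedule is ordinary multi-level checkpointing [7]. What needs checking is that it fits through a type of depth $r$. Define

$$\sigma_1=(\mathsf R^2\to\mathsf R)\to\mathsf R,\qquad\sigma_{\ell+1}=(\mathsf R^2\to\mathsf R^2)\to\sigma_\ell ,$$

so that $d(\sigma_\ell)=\ell+1$.

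**Lemma 4.1.** For $r\ge2$ and all $m,n\ge1$, there is a gradient program split along $\sigma_{r-1}$ with cost at most $3(r-1)\,mn\lceil n^{1/(r-1)}\rceil+1$.

*Proof.* For variables $y_1,\dots,y_m:\mathsf R^2$, define values $S_\ell[\vec y]:\sigma_\ell$ by

$$S_1[\vec y]=\lambda\psi.\ \psi\,y_1+\cdots+\psi\,y_m,$$

$$S_{\ell+1}[\vec y]=\lambda\varphi.\ \mathsf{let}\ y'_1=\varphi\,y_1\ \mathsf{in}\cdots\mathsf{let}\ y'_m=\varphi\,y_m\ \mathsf{in}\ S_\ell[\vec y\,'].$$

The module $E$ evaluates the constant $1$ once and returns $S_{r-1}$ on the pairs $(a_k,1)$.

Put $b=\lceil n^{1/(r-1)}\rceil$. Subdivide $\{1,\dots,n\}$ into a tree of intervals of height $r-1$, with at most $b$ children per interval and single columns as leaves. For $J=\{i+1,\dots,i'\}$, the *$J$-state* of row $k$ is the pair $(z_{k,i},\prod_{t>i'}p_{k,t})$. At the root it is $(a_k,1)$.

For each child $J'$ of $J$, there is a closure $\varphi$, capturing only weights, that maps $J$-states to $J'$-states. It recomputes the activations in $J$ and multiplies in the missing factors $p_{k,t}$, using at most $3|J|$ gates. For a leaf $\{j\}$ below $J$, there is likewise a closure $\psi$ that maps the $J$-state to $q_{k,j}\prod_{t>j}p_{k,t}$, using at most $3|J|-1$ gates.

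The module $G$ traverses the tree. At an interval $J$ of height $\ell$ it holds $S_\ell$ on the $J$-states, and applies this value to the closure for each child. At a leaf it obtains $g_j$ and emits it. Each child of $J$ costs at most $3m|J|$ gates, including the additions and $\mathsf{out}$. The intervals at each level partition the columns, so each of the $r-1$ levels costs at most $3bmn$. ∎

The types $\sigma_\ell$ all have order two. Depth is the relevant measure because, under call by value, a partial application can do work and retain the results.

### 4.2 The trade-off

**Theorem 4.2.** Consider call-by-value gradient programs in the subtraction-free language of Section 2. Let $r\ge2$ and $d(\sigma)\le r$. There are constants $c,\varepsilon>0$ and $K,\kappa,n_0$, depending only on $\sigma$ and $r$, such that for $n\ge n_0$ every gradient program split along $\sigma$ makes

1. at least $c\,(m-Kn^\kappa)\,n^{1+1/(r-1)}$ calls to $h$, and
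2. at least $c\,(m-K)\,n^{1+\varepsilon}$ calls to $h$.

For the type $\sigma_{r-1}$, which has depth $r$, the least cost is $\Theta(m\,n^{1+1/(r-1)})$ in the range $n\ge n_0$, $m\ge2Kn^\kappa$.

*Proof.* Take $B,D,K$ from Lemma 3.5. Let $\kappa$ be the number of columns in an $r$-nest with branching $B$. Let $c$ be the smaller of the constants that Lemma 3.6 gives for $t=1$ and $t=K$, and take $n_0$ large enough for both.

By Lemma 3.6 with $t=1$, each row with $|T_k|\le c\,n^{1+1/(r-1)}$ respects an $r$-nest on multiples of $D$. There are at most $n^\kappa$ such nests, and each is respected by fewer than $K$ rows. Summing $|T_k|$ over the remaining rows gives (1).

Put $\varepsilon=1/(K(r-1))$. If $K$ rows had $|T_k|\le c\,n^{1+\varepsilon}$, Lemma 3.6 with $t=K$ would give them a common nest, contrary to Lemma 3.5. This gives (2). The last statement combines (1) with Lemma 4.1. ∎

**Corollary 4.3.** Suppose an AD transformation into the language of Section 2 treats the two modules separately, as in Example 2.2, with types $\tau'$ and $\bar\tau$ independent of $m$ and $n$. Then its overhead is unbounded. If $\tau'=\mathsf R\to\mathsf R\times(\mathsf R\to\mathsf R\times\bar\tau)$, its worst-case overhead over $m$ is $\Omega(n^{1/(d(\bar\tau)+2)})$.

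*Proof.* Apply Theorem 4.2 to $\sigma=\tau'\to\bar\tau$. In the stated case its depth is $d(\bar\tau)+3$. ∎

### 4.3 One term for all sizes

The programs of Lemma 4.1 depend on $n$, which they use to place their checkpoints. We now ask for one term that works for all sizes. Put

$$\mathsf{List}_\tau=(\mathsf R\times\tau\to\tau)\times\tau\to\tau,\qquad\langle y_1,\dots,y_n\rangle=\lambda(c,s).\,c(y_n,\cdots c(y_1,s)\cdots).$$

Given data $A:\mathsf{List}_{\mathsf R}$ and weights $X:\mathsf{List}_{\mathsf R\to\mathsf R}$, the loss is computed at cost $mn+m+1$ by

$$\mathsf{let}\ f=X\big(\lambda(x,f).\lambda z.\,h(f\,z,x),\ \lambda z.z\big)\ \mathsf{in}\ A\big(\lambda(a,s).\,s+f\,a,\ 0\big).$$

A *uniform gradient program* is a term $A:\mathsf{List}_\tau,\ X:\mathsf{List}_{\tau'}\vdash P:\mathsf{unit}$, for any types $\tau,\tau'$, such that $P[\langle\vec a\rangle/A,\langle\vec x\rangle/X]$ is a gradient program for all $m,n\ge1$.

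**Theorem 4.4.** For every uniform gradient program in the subtraction-free call-by-value language of Section 2, there are $c>0$, $K$ and $n_0$ such that it makes at least $c\,(m-K)\,n^2$ calls to $h$ whenever $n\ge n_0$. Some uniform gradient program has cost $O(mn^2)$.

*Proof.* Each instance has the same circuit as a program split along $\sigma=\mathsf{List}_\tau$, with $E=\langle\vec a\rangle$. Let $r=d(\sigma)$, which is at least $2$, and take $B,D,K$ from Lemma 3.5.

Consider the following test. Its states are $*,0,1$, and its monoid consists of the subsets of $\{0,1\}$ under union. Put $\eta(*)=\emptyset$ and $\eta(b)=\{b\}$. The instruction $\mathsf{guess}$ fixes $*$ and replaces a bit by an arbitrary bit. The instruction $\mathsf{check}_b$ accepts only $\{b\}$.

Start row $k$ in state $0$ and all other rows in state $*$. For $i<j<j'$, the instruction word

$$\mathsf{skip}^{i-1}\ \mathsf{guess}\ \mathsf{skip}^{j-i-1}\ \mathsf{check}_0\ \mathsf{skip}^{j'-j-1}\ \mathsf{check}_1\ \mathsf{skip}^{n-j'}\tag{2}$$

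has an accepting run if and only if $v_k(j,i)\ne v_k(j',i)$.

Work in the model that Lemma 3.3 associates with this test. For each $\chi\in[\![\mathsf R\times\tau'\to\tau']\!]$, a label $\iota$ determines a relation $\chi(\iota,-)$ on $[\![\tau']\!]$. The denotation of $\langle\vec x\rangle$ at $\vec\iota$ is determined by the composites of these relations, one for each $\chi$. It therefore depends only on the image of the word $\vec\iota$ in a finite monoid, which is independent of $m$ and $n$.

Choose a multiple $\omega$ of $D$ such that $y^\omega=y^{2\omega}$ for every $y$ in that monoid. Let $\Pi$ be the set of positive multiples of $2\omega$ that are at most $n-\omega$. For $i<j<j'$ in $\Pi$, the four exponents in (2) are at least $\omega$, and are congruent modulo $\omega$ to $-1,-1,-1,n$. All these words thus give $\langle\vec x\rangle$ the same denotation. By Lemma 3.3, for fixed $m,n,k$, either all of them have accepting runs or none does.

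If none does, row $k$ respects every nest with columns in $\Pi$. For large $n$, the set $\Pi$ contains an $r$-nest with branching $B$. By Lemma 3.5, fewer than $K$ rows are of this kind.

In every other row, for each $i\in\Pi$, the nodes $v_k(j,i)$ with $i<j\in\Pi$ are pairwise distinct. Hence $|T_k|\ge\binom{|\Pi|}2$. Since $|\Pi|=\lfloor(n-\omega)/(2\omega)\rfloor$, the lower bound follows.

For the upper bound, implement forward mode. Let $\delta_x=\lambda(z,t).\,(h(z,x),\,h_1(z,x)\cdot t)$. Fold over $X$ with an accumulator $(f,T)$ of type

$$(\mathsf R\to\mathsf R)\times\big((\mathsf R^2\to\mathsf R^2)\to\mathsf{unit}\big),$$

starting from $(\lambda z.z,\ \lambda\varphi.())$. At weight $x$, replace it by

$$f'=\lambda a.\,h(f\,a,x),$$

$$T'=\lambda\varphi.\ T(\varphi\circ\delta_x);\ \mathsf{out}\Big(A\big(\lambda(a,s).\ s+\pi_2\,\varphi(h(f\,a,x),h_2(f\,a,x)),\ 0\big)\Big).$$

Finally apply $T$ to the identity. The closure built at weight $x_j$ receives $\varphi=\delta_{x_n}\circ\cdots\circ\delta_{x_{j+1}}$, and emits $g_j$ at cost $O(mn)$. ∎

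**Remark 4.5.** Some restriction on arithmetic is necessary in Theorem 4.2. With subtraction and arbitrary rational constants, $G$ can pass the weights to $E$ as the polynomial $\lambda t.\sum_jx_jt^{j-1}$. Then $E$ recovers them by interpolation, runs backpropagation, and returns the gradient in the same way. This costs $O(mn+n^2)$ through the interface $(\mathsf R\to\mathsf R)\to(\mathsf R\to\mathsf R)$. We do not know whether Theorem 4.4 survives the addition of subtraction.

**Remark 4.6.** The threshold $K$ must grow non-elementarily with depth. Let $\tau_0=\mathsf R\times\mathsf R\to\mathsf R$ be the type of Church booleans, and let $\tau_{t+1}=\tau_t\to\tau_0$. As in [18], pure terms can define and distinguish $\exp_t(2)$ elements of $\tau_t$. An interface $\tau_t\to\mathsf R$ can therefore hand over that many data points without executing a gate. Our bounds are asymptotic statements about each fixed type.

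## 5 Related work

### 5.1 Automatic differentiation of closures

Our question comes from the reverse-pass rules for abstraction and application in [1], which follow [15]. The closest earlier work is that of Vytiniotis et al. [19] and of Smeding and Vákár [16].

Vytiniotis et al. give two treatments of currying. One represents the sensitivity of a function by argument–sensitivity pairs and recomputes. The other follows [15] and lets the type of the sensitivity depend on the closure. Smeding and Vákár show that the direct treatment of function types in CHAD can cause exponential blow-up. They restore efficiency by defunctionalisation, or by closure conversion with existential or infinite sum types.

These papers identify the tension between fixed types and efficiency by analysing particular transformations. To our knowledge, Theorems 4.2 and 4.4 are the first lower bounds in this setting that range over all interface types and all implementations, subject to the restrictions of Section 2.

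Other efficient algorithms use features outside our language, so there is no conflict with them. Brunel, Mazza and Pagani add a linear factoring rule to the operational semantics [3]. Krawiec et al. build an explicit record of the computation [10], and Wang et al. use references and delimited continuations [20]. Recently, Lucatelli Nunes, Simm and Vákár showed how to represent the value-dependent sensitivities of variants in a nondependent target [12]. Their theorems concern correctness rather than cost.

### 5.2 Checkpointing

Trading recomputation for stored states is due to Griewank [7], and optimal schedules for a given number of checkpoints are known [8]. Lemma 4.1 uses a simple schedule of this kind. Those optimality results assume a bound on memory. Ours assume none: both modules may store everything they compute, and the limit on checkpoints is derived from the type between them. The use of non-cancellation to recover the structure of a circuit is standard in monotone complexity [9].

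### 5.3 Finite models and lower bounds

Using finite models to limit what simply typed terms can do goes back to Statman [17]. Hillebrand and Kanellakis [6] used it to show that definable predicates on Church-encoded words are regular, and the pumping step in Theorem 4.4 is an instance of their method. Parys [14] proved that a term of fixed type can store only boundedly many independently accessible numerals, in an approximate sense. These results limit what can be *computed*. Our gradients are computable at a fixed type, and the nondeterministic model serves instead to limit what can be *shared*.

The last step of Lemma 3.5 is the fooling-set method of communication complexity [11]. Encoding nested sets in words to obtain towers of exponentials is familiar from lower bounds in logic [5]. The new ingredient is the correspondence between levels of sharing in a gradient circuit and the quantifiers that compare such sets.

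## 6 Conclusion and further work

The algorithm of [1] lets the type of a sensitivity depend on what a closure captures. For subtraction-free simply typed programs, we have shown that some such dependence is necessary for constant overhead. On the loss of a chain of $n$ layers and sufficiently many data points, the best overhead at interface depth $r\ge2$ is of order $n^{1/(r-1)}$. For a single term on Church-encoded lists it is of order $n$.

Three questions remain open. The first is whether the sharp exponent already holds when $m$ is comparable to $n$, where we only have the weaker bound of Theorem 4.2(2). The second is whether uniform programs still have unbounded overhead when subtraction or division is allowed. The third concerns types that may depend on the number of parameters but not on the amount of data. Such types remove the overhead in our example, and we have not determined whether they do so for every program.
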